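# Mirror Langevin sampling from polytopes: only the excess constraints count

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing analyses of log-barrier samplers on a polytope with $m$ constraints in $\mathbb R^d$ pay an isoperimetric factor of $m$. We show that the right factor is $m-d+1$. The Poincaré constant of the uniform distribution in the log-barrier metric is $O(m-d+1)$, and the corresponding Cheeger inequality holds. This bound is sharp up to a universal constant, counts a two-sided constraint once, and extends to every convex potential that is separable along the constraints. We deduce that the worst-case mixing time of the Metropolis-adjusted Mirror Langevin algorithm, for uniform sampling from a warm start with the best step size, is $\Theta(d(m-d+1))$. The previous bound was $O(md^3)$. The same inequality replaces $m$ by $m-d+1$ in the warm-start guarantees for the Dikin walk and for a recent proximal sampler.

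## 1 Introduction

Many constrained distributions arise by imposing a few linear equations on a large number of bounded variables. A probability vector obeys one equation, an $N\times N$ doubly stochastic matrix obeys $2N-1$, and a network flow obeys one per vertex. The resulting polytopes have many constraints, but not many more than their dimension.

The Mirror Langevin dynamics (Zhang et al., 2020; Chewi et al., 2020) samples from a distribution $\Pi$ with density $\pi\propto e^{-f}$ on such a polytope by means of a mirror function $\phi$:
$$Y_t=\nabla\phi(X_t),\qquad dY_t=-\nabla f(X_t)\,dt+\sqrt2\,\nabla^2\phi(X_t)^{1/2}\,dB_t .\tag{MLD}$$
We take $\phi$ to be the log-barrier. The relaxation time of MLD is the *Poincaré constant* $C_{\mathrm P}(\Pi)$, the least number such that
$$\operatorname{Var}_\Pi(g)\le C_{\mathrm P}(\Pi)\cdot\mathbb E_\Pi\|\nabla g\|^2_{(\nabla^2\phi)^{-1}}$$
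for all locally Lipschitz $g\in L^2(\Pi)$.

Srinivasan, Wibisono and Wilson (2024) introduced the Metropolis-adjusted Mirror Langevin algorithm (MAMLA), an unbiased discretisation of MLD. For convex $f$ and a small step size $h$, they prove a mixing time of order $\nu/h$. Here $\nu$ is the symmetry parameter of the barrier, which they bound by the number of inequalities. In their experiments on boxes and simplices (their §4.1.1), the mixing time is instead close to $1/h$, and they suggest that these two domains have further structure. A box has exactly $d$ two-sided constraints, and a simplex has $d+1$ constraints. This leads to a question about all polytopes.

> **The excess question.** Are the first $d$ constraints free? That is, can the isoperimetric factor of a polytope with $m$ constraints in $\mathbb R^d$ be bounded in terms of its *excess* $k=m-d$ alone?

### A summary of our work

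The answer is yes, and the dependence on $k$ is linear.

1. For the uniform distribution, and more generally for separable log-concave distributions, the Cheeger constant in the log-barrier metric is at least $c/\sqrt{k+1}$. Hence $C_{\mathrm P}=O(k+1)$ (Theorem 3.1). For all $m>d\ge2$, some polytope with $m$ facets has $C_{\mathrm P}\ge k/4$ (Proposition 3.1).
2. MAMLA mixes in $O((k+1)/h)$ iterations from a warm start. For uniform sampling, $h$ can be of order $1/d$ (Theorem 3.2).
3. No step size improves on the resulting bound $d(k+1)$ in the worst case (Theorem 3.3).

The isoperimetric inequality is proved in three stages. First, we view the polytope as a section of codimension $k$ in $\mathbb R^m$ and thicken it. This produces a set whose measure under a product distribution is at least $e^{-O(k+1)}$, so concentration for products forces any two large subsets to be close. Second, we observe the slacks through Gamma noise with shape of order $1/(k+1)$, which turns this closeness into isoperimetry for balanced cuts. Third, a stopping-time decomposition reduces general cuts to balanced ones.

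### 1.1 Related work

The bound $C_{\mathrm P}=O(m)$ comes from comparing the barrier metric with the cross-ratio distance and applying an inequality of Lovász (1999). This comparison is the source of the factor $m$ in the following guarantees:

- $O(md)$ for the Dikin walk (Kannan and Narayanan, 2012; Sachdeva and Vishnoi, 2016);
- $\widetilde O(md^{2/3})$ for Riemannian Hamiltonian Monte Carlo (Lee and Vempala, 2018);
- $\widetilde O(m)$ for the proximal sampler of Gu, Shi, Tian and Yang (2026).

Weighted barriers help when $m\gg d$ (Gatmiry et al., 2023; Chen and Kook, 2026), but their isoperimetric factors are still at least $d$. We know of no earlier bound on $C_{\mathrm P}$ in terms of $m-d$.

For $k=0$ our inequality follows from the tensorisation theorem of Bobkov and Houdré (1997). Euclidean Poincaré inequalities for sections of product measures appear in Barthe and Klartag (2019), and the Kannan–Lovász–Simonovits conjecture now has a proof (see Bizeul, Klartag and Lehec, 2026). These results concern a constant metric, and no constant metric dominates $\nabla^2\phi$.

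We borrow three ideas. Comparing a polyhedron with a maximum-entropy product measure is due to Barvinok and Hartigan (2010), and Barvinok and Rudelson (2021) use it to estimate volumes within a factor $e^{O(k)}$. Deducing isoperimetry from concentration follows E. Milman (2009), although we do not use his curvature hypothesis. The Gamma noise is an instance of the log-Laplace framework of Gopi et al. (2023). Gu et al. (2026) apply that framework to the log-barrier with integer shape, whereas we need shape much smaller than one.

**Organisation.** Section 2 fixes notation. Section 3 states the results and their applications, Section 4 proves them, and Section 5 lists open questions.

## 2 Preliminaries

**Notation.** The letters $c,C$ denote positive universal constants that may change between occurrences, and $O(\cdot)$ hides only such constants. We write $\|v\|_H^2=v^\top Hv$, and $\|\cdot\|$ is the Euclidean norm. Scalar functions act on vectors entrywise. All sets are Borel.

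### 2.1 Polytopes and function classes

Let $A\in\mathbb R^{m\times d}$ have nonzero rows $a_i$, and let $-\infty\le l_i<u_i\le\infty$. We assume that
$$\mathcal K=\{x\in\mathbb R^d:\ l_i\le a_i^\top x\le u_i\ \text{ for all } i\in[m]\}$$
is bounded with nonempty interior, so that $A$ has rank $d$. The **excess** of this description is $k=m-d$. A strictly feasible polytope in standard form, $\{w: Bw=b,\ l\le w\le u\}$, has excess at most $\operatorname{rank}B$.

Each finite bound gives a slack $a_i^\top x-l_i$ or $u_i-a_i^\top x$. We list the slacks as $s_1,\dots,s_n$, where $n\le 2m$. The log-barrier is $\phi=-\sum_j\log s_j$. We write $\|v\|_x=\|v\|_{\nabla^2\phi(x)}$, and $d_\phi$ for the associated Riemannian distance on $\operatorname{int}(\mathcal K)$.

**Definition 2.1.** A distribution on $\mathcal K$ is *separable* if its density is proportional to $e^{-f}$ with $f(x)=\sum_{i=1}^m f_i(a_i^\top x)$, where each $f_i:\mathbb R\to\mathbb R\cup\{\infty\}$ is convex and equals $\infty$ outside $(l_i,u_i)$.

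Uniform and exponential distributions are separable, as are densities proportional to $\prod_j s_j^{\alpha_j}$ with $\alpha_j\ge0$. Conditioning on $a_i^\top x$ lying in an interval preserves separability.

**Definition 2.2.** A differentiable convex function $f$ on $\operatorname{int}(\mathcal K)$ is *$\lambda$-relatively smooth* if $\lambda\phi-f$ is convex. It is *$\beta$-relatively Lipschitz* if $\|\nabla f(x)\|_{\nabla^2\phi(x)^{-1}}\le\beta$ for all $x$.

### 2.2 Markov chains, conductance and mixing time

Let $\mathbf Q=\{\mathcal Q_x\}$ be a Markov chain that is reversible with respect to $\Pi$. Its conductance is
$$\Phi=\inf_S\frac{\int_S\mathcal Q_x(S^c)\,d\Pi(x)}{\min\{\Pi(S),\Pi(S^c)\}}.$$
A distribution $\Pi_0$ is *$M$-warm* if $\Pi_0\le M\,\Pi$. We write $\tau_{\rm mix}(\delta;\mathbf Q,\Pi_0)$ for the number of steps that the *lazy* version of $\mathbf Q$, started from $\Pi_0$, needs to come within total variation distance $\delta\in(0,1)$ of $\Pi$. Lovász and Simonovits (1993) show that
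$$\tau_{\rm mix}(\delta;\mathbf Q,\Pi_0)\le C\,\Phi^{-2}\log(2M/\delta).\tag{1}$$

## 3 Isoperimetry and the Metropolis-adjusted Mirror Langevin algorithm

Our main result is the following inequality.

**Theorem 3.1.** *Let $\mathcal K$ have excess $k$ and let $\Pi$ be separable. For every partition $\{S_1,S_2,S_3\}$ of $\operatorname{int}(\mathcal K)$ with $S_1,S_2$ nonempty,*
$$\Pi(S_3)\ \ge\ \frac{c}{\sqrt{k+1}}\cdot d_\phi(S_1,S_2)\cdot\min\{\Pi(S_1),\Pi(S_2)\}.$$
*Consequently, $C_{\mathrm P}(\Pi)\le C(k+1)$.*

**Proposition 3.1.** *For all $m>d\ge2$ there is a polytope in $\mathbb R^d$, given by $m$ one-sided inequalities that all define distinct facets, whose uniform distribution has $C_{\mathrm P}\ge(m-d)/4$.*

Thus the worst Poincaré constant among $d$-polytopes with $m$ facets is $\Theta(m-d)$.

### 3.1 Mixing time analysis

From a point $x$, MAMLA draws $\xi\sim\mathcal N(0,I_d)$ and proposes the point $z$ with
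$$\nabla\phi(z)=\nabla\phi(x)-h\nabla f(x)+\sqrt{2h}\,\nabla^2\phi(x)^{1/2}\xi .$$
The law $\mathcal P_x$ of $z$ has density
$$p_x(z)=\frac{\det\nabla^2\phi(z)}{(4\pi h)^{d/2}\sqrt{\det\nabla^2\phi(x)}}\exp\Big(-\tfrac1{4h}\|\nabla\phi(z)-\nabla\phi(x)+h\nabla f(x)\|^2_{\nabla^2\phi(x)^{-1}}\Big).\tag{2}$$
The proposal is accepted with probability $\min\{1,e^{\mathcal A}\}$, where $\mathcal A=\log\frac{\pi(z)p_z(x)}{\pi(x)p_x(z)}$. We denote the resulting chain by $\mathbf T=\{\mathcal T_x\}$. Our assumptions are

- **(A1)** $\phi$ is the log-barrier of $\mathcal K$, which has excess $k$;
- **(A2)** $\Pi$ is separable;
- **(A3)** $f$ is $\lambda$-relatively smooth and $\beta$-relatively Lipschitz.

**Theorem 3.2.** *Assume (A1)–(A3), and let*
$$0<h\le h_{\max}=\frac{c}{(1+\lambda)d+\beta^2}.$$
*For every $M$-warm $\Pi_0$,*
$$\tau_{\rm mix}(\delta;\mathbf T,\Pi_0)\le C\cdot\frac{k+1}{h}\cdot\log\frac{2M}\delta .$$

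**Theorem 3.3.** *There is a universal $d_0$ such that the following holds for all $d\ge d_0$ and $k\ge0$. Let $\Pi$ be uniform on $[0,1]^d$, with the constraint $0\le x_1\le1$ listed $k+1$ times. Let $\Pi_0$ be the $2$-warm distribution with density $2x_1$. Then for every $h>0$ and $\delta<1/6$,*
$$\tau_{\rm mix}(\delta;\mathbf T,\Pi_0)\ge c\,d(k+1)\log\frac1{6\delta}.$$

#### 3.1.1 A discussion of the results

Table 1 compares our bounds with earlier ones. The isoperimetric gain is a factor of order $m/(k+1)$, so Theorem 3.1 only recovers the known order when $m\ge2d$. The larger step size in Theorem 3.2 applies to every polytope.

| Quantity | Earlier bound | This work |
|---|---|---|
| Poincaré constant | $O(m)$ (Lovász, 1999) | $O(k+1)$, sharp |
| MAMLA | $O(md^3)$ (Srinivasan et al., 2024) | $O(d(k+1))$, sharp |
| Log-barrier Dikin walk | $O(md)$ (Kannan and Narayanan, 2012) | $O(d(k+1))$ |
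| Proximal sampler | $\widetilde O(m)$ (Gu et al., 2026) | $\widetilde O(k+1)$ |

*Table 1. Bounds for the uniform distribution. The last three rows count iterations from a warm start. The guarantee of Gu et al. also covers cold starts, which we do not treat.*

Assumption (A2) cannot be weakened to convexity. On $[0,1]^d$, which has excess $0$, take $f=\theta\sum_i(x_i-x_1)^2$ and $g=\frac1d\sum_ix_i$. As $\theta\to\infty$ the variance of $g$ tends to $1/12$. Since $\nabla^2\phi\succeq8I$, we have $\|\nabla g\|^2_{(\nabla^2\phi)^{-1}}\le1/(8d)$. So $C_{\mathrm P}\ge d/2$ for large $\theta$.

### 3.2 Applications with provable guarantees

#### 3.2.1 Uniform sampling over polytopes

**Corollary 3.1.** *For the uniform distribution and an $M$-warm start, both MAMLA with $h=c/d$ and the Gaussian Dikin walk with a small constant radius mix in $O(d(k+1)\log(2M/\delta))$ iterations.*

For boxes and simplices the mixing time of MAMLA is therefore $O(1/h)$ for all $h\le c/d$, in line with the experiments mentioned in Section 1. For $N\times N$ doubly stochastic matrices the isoperimetric factor drops from $N^2$ to $N$. For capacitated flows it drops from the number of edges to the number of vertices.

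A variant of the sampler of Gu et al. (2026) avoids the factor $d$.

**Corollary 3.2.** *There is a Markov chain that, from an $M$-warm start, comes within total variation distance $\delta$ of the uniform distribution on $\mathcal K$ in*
$$O\big((k+1)\log^2(2mM/\delta)\big)$$
*iterations. Each iteration uses $n$ Gamma variables, one Cholesky factorisation of a matrix $A^\top\operatorname{diag}(\cdot)A$, and one draw from a distribution on $\mathbb R^d$ with an explicit potential whose Hessian lies between $I$ and $9I$.*

The last draw is a well-conditioned unconstrained sampling problem. If it is solved approximately, the total variation errors add over the iterations.

#### 3.2.2 Sampling from Dirichlet distributions

**Corollary 3.3.** *Let $\pi\propto\prod_{j=1}^{d+1}s_j^{\alpha_j}$ on the simplex, with all $\alpha_j\ge0$. From an $M$-warm start, MAMLA with $h=h_{\max}$ mixes in*
$$O\big(((1+\alpha_{\max})d+\|\alpha\|^2)\log(2M/\delta)\big)$$
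*iterations.*

For bounded parameters this is $O(d)$, where the earlier bound was $O(d^3/\alpha_{\min})$.

## 4 Proofs

Section 4.1 states the main lemmas, and Section 4.2 derives Theorems 3.1 and 3.2 from them. Section 4.3 proves the lemmas. The lower bounds are proved in Section 4.4 and the corollaries in Section 4.5.

### 4.1 Results for isoperimetry and one-step overlap

Let $\omega(t)=\min\{t^2,|t|\}$ and $\Omega(v)=\sum_i\omega(v_i)$. Since $\omega(2t)\le4\omega(t)$, we have $\Omega(v+v')\le4\Omega(v)+4\Omega(v')$. Define
$$D(x,x')=\Omega\big(\log s(x)-\log s(x')\big).$$

The first lemma is where the excess enters the proof.

**Lemma 4.1 (large sets are close).** *There is a universal $C_0\ge1$ with the following property. If $\Pi$ is separable and $\Pi(S),\Pi(S')\ge\frac18$, then some $x\in S$ and $x'\in S'$ satisfy $D(x,x')\le C_0(k+1)$.*

In the next two lemmas, $\{S_1,S_2,S_3\}$ is a partition of $\operatorname{int}(\mathcal K)$ with $d_\phi(S_1,S_2)\ge\Delta$, where $0<\Delta\le1$.

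**Lemma 4.2.** *Let $0<\varepsilon\le1$, and let $\mu$ be a distribution on $\mathcal K$ whose density is $e^{-\varepsilon\phi}$ times a log-concave function. Then*
$$\mu(S_3)\ge\frac{\sqrt\varepsilon\,\Delta}{20}\min\{\mu(S_1),\mu(S_2)\}.$$

This is a version of an inequality of Gopi et al. (2023). We include a proof because we need it for small $\varepsilon$, where our argument uses a special property of the log-barrier.

**Lemma 4.3 (balanced cuts).** *If $\Pi$ is separable and $\Pi(S_1),\Pi(S_2)\ge\frac14$, then $\Pi(S_3)\ge c\Delta/\sqrt{k+1}$.*

**Lemma 4.4 (one-step overlap).** *Assume (A1) and (A3), and let $h\le h_{\max}$. If $\|x-y\|_y\le\sqrt h/10$, then $\mathrm d_{\rm TV}(\mathcal T_x,\mathcal T_y)\le\frac14$.*

### 4.2 Complete proofs of Theorems 3.1 and 3.2

**Proof of Theorem 3.1.** Suppose first that $d_\phi(S_1,S_2)\ge\Delta$ with $0<\Delta\le1$. We may assume $\Pi(S_1)\le\Pi(S_2)$, so that $\Pi(S_1)\le\frac12$. We use a Calderón–Zygmund decomposition.

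Start with the single cell $\operatorname{int}(\mathcal K)$. At stage $t\ge1$, take $i\equiv t\pmod m$ and cut every cell in two at the conditional median of $a_i^\top x$. For each cell $R$, the conditional distribution $\Pi_R$ is separable with respect to the same description of $\mathcal K$. Let $X\sim\Pi$, and let $\mathcal F_t$ be generated by the cell containing $X$ at stage $t$.

A log-concave variable $Y$ with variance $\sigma^2$ has density at most $1/\sigma$ (Proposition 4.1(1) below). Hence $\mathbb E|Y-\operatorname{med}Y|\ge\sigma/4$. A median cut lowers the expected conditional variance by $(\mathbb E|Y-\operatorname{med}Y|)^2\ge\sigma^2/16$. It follows that $\mathbb E\operatorname{Var}(a_i^\top X\mid\mathcal F_t)\to0$ for every $i$. Since $A$ has rank $d$, the vector $X$ is $\mathcal F_\infty$-measurable up to null sets. By martingale convergence,
$$Z_t:=\mathbb P(X\in S_1\mid\mathcal F_t)\to\mathbf 1_{S_1}(X)\quad\text{almost surely.}$$

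Stop at the first $t$ with $Z_t\ge\frac14$. The stopped cells are disjoint and cover $S_1$ up to a null set. Since $Z_0\le\frac12$ and $Z_t\le2Z_{t-1}$, each stopped cell $R$ has $\frac14\le\Pi_R(S_1)\le\frac12$. So either $\Pi_R(S_3)\ge\frac14$, or $\Pi_R(S_2)\ge\frac14$ and Lemma 4.3 applies to $\Pi_R$. In both cases $\Pi_R(S_3)\ge c\Delta/\sqrt{k+1}$. Summing over the stopped cells gives
$$\Pi(S_3)\ge\frac{c\Delta}{\sqrt{k+1}}\,\Pi(S_1).$$

Now suppose $d_\phi(S_1,S_2)>1$. For $1\le j\le\lfloor d_\phi(S_1,S_2)\rfloor$, the layers $\{x:j-1<d_\phi(x,S_1)<j\}$ are disjoint subsets of $S_3$. Each separates a superset of $S_1$ from a superset of $S_2$ by distance at least $1$. We apply the case $\Delta=1$ to each layer and sum.

The bound on $C_{\mathrm P}$ follows from Cheeger's inequality for the metric $\nabla^2\phi$ and the measure $\Pi$. ∎

The usual conductance argument now gives a criterion that we use for all three algorithms.

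**Lemma 4.5.** *Let $\mathbf Q$ be reversible with respect to a separable $\Pi$, and let $0<\Delta\le1$. Suppose that $\|x-y\|_y\le\Delta$ implies $\mathrm d_{\rm TV}(\mathcal Q_x,\mathcal Q_y)\le\frac14$. Then for every $M$-warm $\Pi_0$,*
$$\tau_{\rm mix}(\delta;\mathbf Q,\Pi_0)\le C(k+1)\Delta^{-2}\log(2M/\delta).$$

*Proof.* The metric $\nabla^2\phi$ is the pullback of the Euclidean metric under $\log s$. So $v=\log s(x)-\log s(y)$ satisfies $\|v\|\le d_\phi(x,y)$. Also $\|x-y\|_y=\|e^v-\mathbf 1\|\le e^{\|v\|}-1$. Hence $\|x-y\|_y>\Delta$ implies $d_\phi(x,y)\ge\Delta/2$.

Given $S\subseteq\operatorname{int}(\mathcal K)$, let
$$S_1=\{x\in S:\mathcal Q_x(S^c)<\tfrac38\},\qquad S_2=\{y\in S^c:\mathcal Q_y(S)<\tfrac38\},$$
and let $S_3$ be the remainder. For $x\in S_1$ and $y\in S_2$ we have $\mathrm d_{\rm TV}(\mathcal Q_x,\mathcal Q_y)>\frac14$, so $d_\phi(S_1,S_2)\ge\Delta/2$. By reversibility, $\int_S\mathcal Q_x(S^c)\,d\Pi\ge\frac3{16}\Pi(S_3)$.

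Put $a=\min\{\Pi(S),\Pi(S^c)\}$. Either $\Pi(S_3)\ge a/2$, or both $S_1$ and $S_2$ have measure at least $a/2$ and Theorem 3.1 applies. Thus $\Phi\ge c\Delta/\sqrt{k+1}$, and (1) completes the proof. ∎

**Proof of Theorem 3.2.** Combine Lemmas 4.4 and 4.5 with $\Delta=\sqrt h/10$. ∎

### 4.3 Proofs of the lemmas in Section 4.1

We use Prékopa's theorem that marginals of log-concave functions are log-concave, together with the following results.

**Proposition 4.1.**

1. (Lovász and Vempala, 2007, Lem. 5.5 and Thm. 5.14.) *A log-concave density on $\mathbb R$ with variance $\sigma^2$ is at most $1/\sigma$. A log-concave density on $\mathbb R^j$ with mean zero and identity covariance is at least $2^{-8j}$ on the ball of radius $1/9$ about the origin.*
2. (Talagrand, 1991; Maurey, 1991.) *If $\mathcal L$ is the product of $m$ copies of the density $\frac12e^{-|t|}$, then for all $B,B'\subseteq\mathbb R^m$,*
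$$\mathcal L(B)\,\mathcal L(B')\le\exp\Big(-c\inf_{t\in B,\,t'\in B'}\Omega(t-t')\Big).\tag{3}$$
3. (Kannan, Lovász and Simonovits, 1995, §2.) *Let $g_1,\dots,g_4\ge0$ be bounded functions on a convex body in $\mathbb R^d$, with $g_1,g_2$ upper semicontinuous and $g_3,g_4$ lower semicontinuous. Suppose that $\int g_1\int g_2\le\int g_3\int g_4$ on every segment in the body, weighted by the $(d-1)$th power of any nonnegative affine function. Then the same inequality holds for Lebesgue measure on the body.*

The logistic density is $\ell(t)=\frac14\cosh^{-2}(t/2)$. The increasing map that carries $\frac12e^{-|t|}$ to $\ell$ has derivative $\min\{F,1-F\}/(F(1-F))\le2$ at quantile $F$. So (3) also holds, with a smaller $c$, for the product logistic measure. From now on $\mathcal L$ denotes that measure and $\ell_m$ its density.

#### 4.3.1 Proof of Lemma 4.1

Let $U$ be the interior of $\{f<\infty\}$ and let $I_i=\{a_i^\top x:x\in U\}$. Each $I_i\subseteq(l_i,u_i)$ is a bounded open interval on which $f_i$ is finite. Setting $f_i=\infty$ outside $I_i$ does not change $\Pi$, and afterwards $U=\{x:Ax\in\prod_iI_i\}$. We may assume $S,S'\subseteq U$.

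Let $X\sim\Pi$, $W=AX$ and $\bar w=\mathbb EW$.

**Step 1: a product measure with the same mean.** Choose $\theta_i$ so that the density $\rho_i(t)\propto e^{-f_i(t)+\theta_it}$ on $I_i$ has mean $\bar w_i$. This is possible because the mean is continuous in $\theta_i$ and tends to the endpoints of $I_i$ as $\theta_i\to\pm\infty$.

Rescaling a row, together with its bounds and the argument of $f_i$, changes neither $\Pi$ nor $D$. We may therefore assume that every $\rho_i$ has variance $1$. Put $\rho(w)=\prod_i\rho_i(w_i)$.

Let $E$ be the range of $A$. Let the columns of $P\in\mathbb R^{m\times d}$ and $Q\in\mathbb R^{m\times k}$ be orthonormal bases of $E$ and $E^\perp$. Empty determinants and products equal $1$. With respect to Lebesgue measure on $E$, the vector $W$ has density
$$\pi_E(w)=Z^{-1}\rho(w)\,e^{-\langle\theta,w-\bar w\rangle},\qquad Z=\int_E\rho(w)\,e^{-\langle\theta,w-\bar w\rangle}\,dw .$$

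Write the projection of $\theta$ onto $E$ as $b\,v_0$, with $b\ge0$ and $v_0\in E$ a unit vector. If $V\sim\rho$, then $(Q^\top(V-\bar w),\langle v_0,V-\bar w\rangle)$ has mean zero and identity covariance in $\mathbb R^{k+1}$. Its density $g$, obtained by integrating $\rho$ over fibres, is log-concave. By Proposition 4.1(1),
$$Z=\int g(0,t)\,e^{-bt}\,dt\ge\int_{-1/9}^0g(0,t)\,dt\ge\tfrac19\,2^{-8(k+1)}.$$
Since $\mathbb E\langle\theta,W-\bar w\rangle=0$, we obtain
$$\mathbb E\log\frac{\pi_E(W)}{\rho(W)}=-\log Z\le C(k+1).\tag{4}$$

**Step 2: logistic coordinates.** Let $F_i$ be the distribution function of $\rho_i$, and put
$$L_i=\log\frac{F_i}{1-F_i},\qquad\text{so that}\qquad L_i'=\frac{\rho_i}{F_i(1-F_i)}.$$
The map $L(w)=(L_i(w_i))_i$ is a $C^1$ diffeomorphism from $\prod_iI_i$ onto $\mathbb R^m$ that carries $\rho$ to $\mathcal L$. We need two properties of it.

First, $1-F_i$ is log-concave, so $\rho_i/(1-F_i)$ is nondecreasing. Therefore
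$$F_i(t)\le-\log(1-F_i(t))\le(t-\inf I_i)\,\frac{\rho_i(t)}{1-F_i(t)}.$$
This gives $L_i'(t)\ge1/(t-l_i)$, and symmetrically $L_i'(t)\ge1/(u_i-t)$. Each row contributes at most two slacks, so
$$D(x,x')\le2\,\Omega\big(L(Ax)-L(Ax')\big)\qquad\text{for }x,x'\in U.\tag{5}$$

Second, we claim that
$$\mathbb E\log L_i'(W_i)\le2.\tag{6}$$
Since $\rho_i\le1$, we have $\log L_i'\le\psi:=-\log(F_i(1-F_i))$. The function $\psi$ is convex and $\int\psi\rho_i=2$. By separability and Prékopa's theorem, $W_i$ has density $g_i\rho_i$ with $g_i$ log-concave on $I_i$. The densities $g_i\rho_i$ and $\rho_i$ have the same mean, so $\int J\,(g_i-1)\rho_i=0$ for every affine function $J$.

If $g_i=1$ almost everywhere, (6) is immediate. Otherwise $\{g_i>1\}$ is an interval with endpoints $t_0<t_1$. Both lie in $I_i$: if $t_0=\inf I_i$, then $\int(t_1-t)(g_i-1)\rho_i>0$, which is impossible, and the other endpoint is symmetric. Let $J$ be the affine function that agrees with $\psi$ at $t_0$ and $t_1$. Then $(\psi-J)(g_i-1)\le0$ on $I_i$. Integrating against $\rho_i$ gives $\mathbb E\psi(W_i)\le2$, which proves (6).

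**Step 3: thickening the section.** For $w\in AU$ and $\xi\in\mathbb R^k$, define
$$G(w,\xi)=L(w)+Q\xi .$$
This map is injective. Indeed, $G(w,\xi)=G(w',\xi')$ implies $\langle L(w)-L(w'),w-w'\rangle=0$, and each $L_i$ is strictly increasing, so $w=w'$.

Let $\Lambda=\operatorname{diag}(L_i'(w_i))$. In the basis $[P,Q]$ the derivative of $G$ is block triangular. By Jacobi's identity for complementary minors, its determinant is
$$\det(P^\top\Lambda P)=\det\Lambda\cdot\det(Q^\top\Lambda^{-1}Q).$$
For a $k$-subset $B\subseteq[m]$, let $Q_B$ consist of the rows of $Q$ indexed by $B$. The numbers $(\det Q_B)^2$ sum to $1$. Put $\gamma_i=\sum_{B\ni i}(\det Q_B)^2$, so that $\gamma_i\ge0$ and $\sum_i\gamma_i=k$. The Cauchy–Binet formula and the AM–GM inequality give
$$\det(Q^\top\Lambda^{-1}Q)=\sum_B(\det Q_B)^2\prod_{i\in B}L_i'(w_i)^{-1}\ge\prod_iL_i'(w_i)^{-\gamma_i}.$$

Since $(\log\ell)''\ge-\frac12$, we have
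$$\log\ell_m(t+Q\xi)\ge\log\ell_m(t)+\langle\nabla\log\ell_m(t),Q\xi\rangle-\tfrac14\|\xi\|^2.$$
By Jensen's inequality on the cube $\mathcal C=[-\frac12,\frac12]^k$, it follows that $\int_{\mathcal C}\ell_m(t+Q\xi)\,d\xi\ge e^{-k}\ell_m(t)$. Moreover $\ell_m(L(w))\det\Lambda=\rho(w)$.

Let $\widetilde S=G(AS\times\mathcal C)$. The change of variables formula now gives
$$\mathcal L(\widetilde S)\ge\int_{AS}e^{-k}\rho(w)\prod_iL_i'(w_i)^{-\gamma_i}\,dw=\mathbb E\big[e^{-R}\,\mathbf 1_S(X)\big],\tag{7}$$
where
$$R=k+\log\frac{\pi_E(W)}{\rho(W)}+\sum_i\gamma_i\log L_i'(W_i).$$

**Step 4: concentration.** Inequality (7) holds for every subset of $U$ in place of $S$. Applied to $U$ itself, it gives $\mathbb Ee^{-R}\le1$. Hence the negative part of $R$ has mean at most $1$. By (4) and (6), $\mathbb ER\le C(k+1)$, and so $\mathbb ER_+\le C(k+1)$. Jensen's inequality applied to (7) yields
$$\mathcal L(\widetilde S)\ge\Pi(S)\exp\big(-\mathbb ER_+/\Pi(S)\big)\ge e^{-C(k+1)}.$$
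The same bound holds for $S'$. By (3), there are $x\in S$, $x'\in S'$ and $\xi,\xi'\in\mathcal C$ such that
$$\Omega\big(L(Ax)-L(Ax')+Q(\xi-\xi')\big)\le C(k+1).$$
Finally, $\Omega(Q(\xi-\xi'))\le\|\xi-\xi'\|^2\le k$. Therefore $\Omega(L(Ax)-L(Ax'))\le C(k+1)$, and (5) completes the proof. ∎

#### 4.3.2 Proof of Lemma 4.2

It suffices to show that
$$\mu(S_3)\ge\tfrac15\sqrt\varepsilon\,\Delta\,\mu(S_1)\mu(S_2),\tag{8}$$
because either $\mu(S_3)\ge\frac12$ or $\max\{\mu(S_1),\mu(S_2)\}\ge\frac14$.

Replace $S_1,S_2$ by their closures in $\operatorname{int}(\mathcal K)$. Exhaust the interior of the support of $\mu$ by convex bodies, on which the density is continuous. By Proposition 4.1(3), it is enough to prove (8) on a segment $t\mapsto x(t)$, for a probability density $\rho$ equal to $e^{-\varepsilon\varphi}$ times a log-concave function, where $\varphi(t)=\phi(x(t))$. Let $F$ be its distribution function.

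Fix an interior point $t$ and put $\sigma=\sqrt{\varepsilon\varphi''(t)}$. For the log-barrier, $\varphi''$ is convex. So $\varphi''\ge\varphi''(t)$ on one side of $t$, say the right. Let $b$ be a subgradient of $-\log\rho$ at $t$.

- If $b\le-\sigma$, then $\rho(t-u)\le\rho(t)e^{-\sigma u}$ for $u\ge0$, so $F(t)\le\rho(t)/\sigma$.
- If $b>-\sigma$, then $\rho(t+u)\le\rho(t)e^{\sigma u-\sigma^2u^2/2}$ for $u\ge0$, so $1-F(t)\le\sqrt{2\pi e}\,\rho(t)/\sigma$.

In both cases $\sqrt{\varepsilon\varphi''}\,F(1-F)\le5\rho$ at $t$.

Let $g(t)=\min\{1,d_\phi(x(t),S_1)/\Delta\}$. It equals $0$ on $S_1$ and $1$ on $S_2$, and $|g'|\le\mathbf 1_{S_3}\sqrt{\varphi''}/\Delta$ almost everywhere. For independent $T,T'\sim\rho$,
$$\rho(S_1)\rho(S_2)\le\tfrac12\mathbb E|g(T)-g(T')|\le\int|g'|\,F(1-F)\le\frac{5\,\rho(S_3)}{\sqrt\varepsilon\,\Delta}.\qquad∎$$

#### 4.3.3 Proof of Lemma 4.3

For $\varepsilon>0$ and $x\in\operatorname{int}(\mathcal K)$, let $q_x^\varepsilon$ be the joint density of independent Gamma variables with shape $\varepsilon$ and rates $s_j(x)$:
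$$q_x^\varepsilon(y)=e^{-\varepsilon\phi(x)-\langle y,s(x)\rangle}\prod_{j=1}^n\frac{y_j^{\varepsilon-1}}{\Gamma(\varepsilon)},\qquad y\in(0,\infty)^n.$$
Direct integration and the bound $\log\cosh(t/2)\le\omega(t)/2$ give
$$\int\sqrt{q_x^\varepsilon\, q_{x'}^\varepsilon}=\prod_j\cosh^{-\varepsilon}\Big(\tfrac12\log\frac{s_j(x)}{s_j(x')}\Big)\ge e^{-\varepsilon D(x,x')/2}.$$
Since $\mathrm d_{\rm TV}(q,q')^2\le1-(\int\sqrt{qq'})^2$ for any two densities, we get
$$\mathrm d_{\rm TV}(q_x^\varepsilon,q_{x'}^\varepsilon)^2\le\varepsilon D(x,x').\tag{9}$$

Take $\varepsilon=1/(8C_0(k+1))$ and put $G_i(y)=\int_{S_i}q_x^\varepsilon(y)\,d\Pi(x)$. For fixed $y$, Lemma 4.2 applies to the density proportional to $x\mapsto q_x^\varepsilon(y)\pi(x)$. It gives $G_3\ge\frac1{20}\sqrt\varepsilon\,\Delta\min\{G_1,G_2\}$. Integrating over $y$,
$$\Pi(S_3)\ge\frac{\sqrt\varepsilon\,\Delta}{20}\int\min\{G_1,G_2\}.$$

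It remains to show that the last integral exceeds $\frac1{32}$. Suppose it does not, and let $B=\{G_1>G_2\}$. Then
$$\int_{S_1}q_x^\varepsilon(B^c)\,d\Pi(x)+\int_{S_2}q_x^\varepsilon(B)\,d\Pi(x)\le\tfrac1{32}.$$
By Markov's inequality, the sets $S=\{x\in S_1:q_x^\varepsilon(B)\ge\frac34\}$ and $S'=\{x\in S_2:q_x^\varepsilon(B)\le\frac14\}$ both have measure at least $\frac18$. By (9), all $x\in S$ and $x'\in S'$ satisfy
$$D(x,x')\ge\frac1{4\varepsilon}=2C_0(k+1).$$
This contradicts Lemma 4.1. ∎

#### 4.3.4 Proof of Lemma 4.4

For $h<1$ and $\|x-y\|_y\le\sqrt h/10$, Srinivasan et al. (2024, Lem. 5.3(1)) prove that
$$\mathrm d_{\rm TV}(\mathcal P_x,\mathcal P_y)\le\tfrac12\sqrt{\tfrac{hd}{20}+\tfrac1{80}+\tfrac92h\beta^2}.$$
This is at most $\frac18$ when the constant in $h_{\max}$ is small. It therefore suffices to show that the rejection probability at every $x$ is at most $\frac1{16}$. We adapt the moment argument of Sachdeva and Vishnoi (2016) to a proposal that is Gaussian in the dual space.

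Put $\eta^2=h((1+\lambda)d+\beta^2)$, which we may take to be smaller than any fixed constant.

**Normalisation.** By affine invariance, assume $\nabla^2\phi(x)=I$. Let $B\in\mathbb R^{n\times d}$ have rows $b_j=-\nabla s_j/s_j(x)$, so that $B^\top B=I$. The numbers $\sigma_j=\|b_j\|^2$ lie in $[0,1]$ and sum to $d$. For the proposal $z$, write $g=\nabla f(x)$, $g'=\nabla f(z)$ and
$$u=z-x,\quad r=Bu,\qquad v=\nabla\phi(z)-\nabla\phi(x)=-hg+\sqrt{2h}\,\xi,\quad p=Bv.$$
Then $s_j(z)=s_j(x)(1-r_j)$. With $w_j=(1-r_j)^{-2}-1$, this gives
$$v=B^\top\frac r{1-r},\qquad H:=\nabla^2\phi(z)=I+N,\qquad N=B^\top\operatorname{diag}(w)B.$$

**A good event.** Let $\zeta=B\xi$. The quantities
$$\|\xi\|^2,\qquad\|\zeta\|_4^4,\qquad\langle\sigma,\zeta\rangle^2,\qquad\Big(\sum_j\zeta_j^3\Big)^2$$
have means at most $d$, $3d$, $d$ and $15d$ respectively. For the last one, the mean equals $9\|B^\top\sigma\|^2+6\sum_{i,j}\langle b_i,b_j\rangle^3$, and $\sum_{i,j}|\langle b_i,b_j\rangle|^3\le\sum_{i,j}\langle b_i,b_j\rangle^2=d$. With probability at least $\frac{31}{32}$, all four are at most $640d$. We work on this event.

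Since $\|p-\sqrt{2h}\,\zeta\|\le h\beta\le\eta\sqrt h$, we obtain
$$\|v\|=O(\eta),\qquad\|p\|_4^2=O(\eta\sqrt h),\qquad\langle\sigma,p\rangle=O(\eta),\qquad\sum_jp_j^3=O(\eta h).\tag{10}$$
The last estimate uses $|a^3-b^3|\le\frac32|a-b|(a^2+b^2)$ and the Cauchy–Schwarz inequality. We also have $\lambda\|v\|^2=O(\lambda hd+\lambda h^2\beta^2)=O(\eta^2)$.

**Comparing the primal and dual steps.** We have $\|u\|=\|r\|$ and
$$\frac{\|r\|^2}{1+\|r\|}\le\sum_j\frac{r_j^2}{1-r_j}=\langle v,u\rangle\le\|v\|\,\|r\|.$$
Hence
$$\|v\|\le\tfrac12\quad\Longrightarrow\quad\|u\|\le2\|v\|.\tag{11}$$
In particular, $\|r\|=O(\eta)$ and $\|N\|_{\rm op}=O(\eta)$.

Next, $v-u=B^\top\frac{r^2}{1-r}$, so $\|p-r\|=\|v-u\|\le2\|r\|_4^2$. Thus $\|r\|_4\le\|p\|_4+2\|r\|\,\|r\|_4$, which gives $\|r\|_4\le2\|p\|_4$. Using $w_j=2r_j+O(r_j^2)$ and $\|Nv\|\le\|w\|_4\|p\|_4$, we conclude that
$$\|v-u\|,\quad\|w-2p\|,\quad\|Nv\|,\quad\|H^{-1}v-u\|\quad\text{are all }O(\eta\sqrt h).\tag{12}$$

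**The acceptance ratio.** By (2), $\mathcal A=T_1+T_2+T_3+T_4$, where
$$T_1=-\tfrac32\log\det H,\qquad T_2=\frac{\|v\|^2-\|v\|_{H^{-1}}^2}{4h},\qquad T_3=\tfrac h4\big(\|g\|^2-\|g'\|^2_{H^{-1}}\big),$$
$$T_4=f(x)-f(z)+\tfrac12\langle g,v\rangle+\tfrac12\langle g',H^{-1}v\rangle .$$
We bound each term from below using (10) and (12).

- **$T_1$:** We have $\log\det H\le\operatorname{tr}N=\langle\sigma,w\rangle=2\langle\sigma,p\rangle+O(\eta\sqrt{hd})$. So $T_1\ge-C\eta$.
- **$T_2$:** The identity $I-H^{-1}=N-NH^{-1}N$ gives
$$4hT_2=\sum_jw_jp_j^2-\|Nv\|^2_{H^{-1}}=2\sum_jp_j^3+O(\eta^2h).$$
So $T_2\ge-C\eta$.
- **$T_3$:** By (A3), $T_3\ge-h\beta^2/4\ge-\eta^2$.
- **$T_4$:** Convexity gives $f(z)-f(x)\le\langle g',u\rangle$. Relative smoothness gives
$$f(z)-f(x)\le\langle g,u\rangle+\lambda\sum_j\big(-\log(1-r_j)-r_j\big)\le\langle g,u\rangle+\lambda\|u\|^2.$$
We average these two bounds and use $\|g\|,\|g'\|\le2\beta$ to get
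$$T_4\ge\tfrac12\langle g,v-u\rangle+\tfrac12\langle g',H^{-1}v-u\rangle-\tfrac\lambda2\|u\|^2\ge-C\eta^2.$$

Thus $\mathcal A\ge-C\eta$ on the good event. The rejection probability is at most $\frac1{32}+C\eta\le\frac1{16}$. ∎

### 4.4 Proofs of the lower bounds

#### 4.4.1 Proof of Proposition 3.1

Let $k=m-d$. Take the simplex $\{x\ge0,\ \sum_ix_i\le1\}$ and list the inequality $x_1\ge0$ a total of $k$ times. Then $\nabla^2\phi(x)\succeq k\,e_1e_1^\top/x_1^2$. So $g(x)=x_1$ satisfies $\|\nabla g\|^2_{(\nabla^2\phi)^{-1}}\le x_1^2/k$. Since $x_1$ has the $\mathrm{Beta}(1,d)$ law,
$$\frac{\operatorname{Var}g}{\mathbb E\|\nabla g\|^2_{(\nabla^2\phi)^{-1}}}\ge\frac{kd}{2(d+1)}\ge\frac k3 .\tag{13}$$

To remove the repetition, choose distinct $t_1,\dots,t_k\in(0,1)$ and replace the $k$ copies by $x_1\ge\eta(2t_jx_2-t_j^2)$. These are tangent to the parabola $x_1=\eta x_2^2$ at distinct points. So for small $\eta>0$, all $m$ inequalities define distinct facets.

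As $\eta\to0$, the polytopes converge to the simplex and their Hessians converge pointwise. The integrand $\|\nabla g\|^2_{(\nabla^2\phi)^{-1}}$ stays bounded, because unit Dikin ellipsoids lie inside the polytope. By dominated convergence, the ratio in (13) is at least $k/4$ for small $\eta$. ∎

#### 4.4.2 Proof of Theorem 3.3

Let $b(t)=-\log t-\log(1-t)$. Let $p^h(s,t)$ be the proposal density (2) on $(0,1)$ for the mirror function $b$ and $f=0$. Since $\phi=(k+1)b(x_1)+\sum_{i\ge2}b(x_i)$,
$$p_x(z)=p^{h/(k+1)}(x_1,z_1)\prod_{i\ge2}p^h(x_i,z_i).$$
Define $\mathcal B(h)=\iint\sqrt{p^h(s,t)\,p^h(t,s)}\,ds\,dt$. We claim that
$$\mathcal B(h)^2\le\frac1{1+ch}\qquad\text{for all }h>0.\tag{14}$$

Let $s$ be uniform on $(0,1)$, let $t$ be the proposal driven by $\xi$, and put $H=b''(t)/b''(s)$. Then
$$2(1-\mathcal B(h))=\mathbb E\big(1-e^{\mathcal A/2}\big)^2,\qquad\mathcal A=-\tfrac32\log H+\tfrac12\xi^2(1-H^{-1}).$$
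We treat three ranges of $h$.

- *Small $h$.* For fixed $s$ and $\xi$, as $h\to0$,
$$\frac{\mathcal A}{\sqrt h}\to\frac{b'''(s)}{\sqrt2\,b''(s)^{3/2}}\,(\xi^3-3\xi).$$
Fatou's lemma gives $\liminf_{h\to0}(1-\mathcal B(h))/h>0$.
- *Large $h$.* By (2), the integrand of $\mathcal B(h)$ is at most $(4\pi h)^{-1/2}(b''(s)b''(t))^{1/4}$, which is integrable. So $\mathcal B(h)\le Ch^{-1/2}$.
- *Intermediate $h$.* The same domination shows that $\mathcal B$ is continuous on $(0,\infty)$. Also $\mathcal B(h)<1$ for each $h$, because $H$ grows like $\xi^2$ as $\xi\to\infty$, so that $\mathcal A\to\infty$.

Hence $(\mathcal B(h)^{-2}-1)/h$ is bounded below by a positive constant, which is (14).

By (11) and the bounds $b''\ge1$ and $|t-s|\le1$, the one-dimensional proposal always satisfies $|t-s|\le2\sqrt{2h}\,|\xi|$. So $\mathbb E(t-s)^2\le8h$.

Let $g(x)=2x_1-1$, and let $\mathcal E$ be the Dirichlet form of the lazy chain at $g$. We bound the minimum below by a geometric mean, and then use AM–GM in the first coordinate:
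$$\mathcal E=\iint(x_1-z_1)^2\min\{p_x(z),p_z(x)\}\,dx\,dz\le\frac{8h}{k+1}\,\mathcal B(h)^{d-1}.$$
For $d\ge3$, (14) and Bernoulli's inequality give $\mathcal B(h)^{d-1}\le2/(ch(d-1))$. Therefore $\mathcal E\le C/(d(k+1))$ for every $h$.

Let $\mathbb T$ be the lazy transition operator. It is positive semidefinite on $L^2(\Pi)$. We have $\mathbb E_\Pi g=0$, $\mathbb E_\Pi g^2=\frac13$ and $|g|\le1$, and $\Pi_0$ has density $1+g$. Jensen's inequality for the spectral measure of $g$ gives
$$2\,\mathrm d_{\rm TV}(\mathbb T^N\Pi_0,\Pi)\ge\langle g,\mathbb T^Ng\rangle_{L^2(\Pi)}\ge\tfrac13(1-3\mathcal E)^N.$$
For $d\ge d_0$ we have $3\mathcal E\le\frac12$. The distance is then at least $\frac16e^{-6N\mathcal E}$, and the theorem follows. ∎

### 4.5 Proofs of the corollaries in Section 3.2

**Proof of Corollary 3.1.** For MAMLA, take $\lambda=\beta=0$ in Theorem 3.2. The Gaussian Dikin walk applies a Metropolis filter to the proposal $\mathcal N(x,\frac{r^2}d\nabla^2\phi(x)^{-1})$. By Sachdeva and Vishnoi (2016, Thm. 2), there is a universal $r>0$ such that its transition laws at $x$ and $y$ are within total variation distance $\frac14$ whenever $\|x-y\|_y\le r/\sqrt d$. Lemma 4.5 now applies. ∎

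**Proof of Corollary 3.2.** Let $\tau=C_1\log(2mM/\delta)$ for a large constant $C_1$, and let $V(t)=t-\tau\log t$. Consider the ideal chain that, from $x$, draws $y\sim q_x^\tau$ and then draws the next point from
$$\pi_y(x')\propto\exp\Big(-\sum_jV(y_js_j(x'))\Big),\qquad x'\in\operatorname{int}(\mathcal K).$$
This is the marginal of a two-block Gibbs sampler, so it is reversible with respect to the uniform distribution.

If $\|x-x'\|_{x'}\le\frac12$, then $D(x,x')\le4\|x-x'\|_{x'}^2$. By (9), Lemma 4.5 therefore applies with $\Delta=1/(8\sqrt\tau)$. The lazy ideal chain reaches accuracy $\delta/2$ in $N=O(\tau(k+1)\log(2M/\delta))$ steps.

As in Gu et al. (2026), we pass to a globally smooth potential. Let $\widetilde V\in C^2(\mathbb R)$ agree with $V$ on $[\tau/2,3\tau/2]$ and be quadratic on either side. Then $\frac4{9\tau}\le\widetilde V''\le\frac4\tau$. Define $\widetilde\pi_y$ on $\mathbb R^d$ by using $\widetilde V$ in place of $V$.

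Let $B_y$ have rows $y_j\nabla s_j$. The potential of $\widetilde\pi_y$ has Hessian between $\frac4{9\tau}B_y^\top B_y$ and $\frac4\tau B_y^\top B_y$, and one Cholesky factorisation brings it between $I$ and $9I$. The chain in the statement is the lazy chain that draws from $\widetilde\pi_y$ instead of $\pi_y$, and stays put if the draw lies outside $\operatorname{int}(\mathcal K)$.

Since $\tau\ge2$, the function $\sqrt{\pi_y/\widetilde\pi_y}$, extended by zero, is Lipschitz. The log-Sobolev inequality for the strongly log-concave $\widetilde\pi_y$ (Bakry and Émery, 1985) gives
$$\mathrm d_{\rm KL}(\pi_y,\widetilde\pi_y)\le\frac{9\tau}8\,\mathbb E_{x\sim\pi_y}\sum_j\big(V'-\widetilde V'\big)(y_js_j(x))^2.$$
Here we used that $B_y(B_y^\top B_y)^{-1}B_y^\top$ is an orthogonal projection.

Under the stationary joint law of $(x,y)$, each $y_js_j(x)$ is a Gamma variable with shape $\tau$ and rate $1$. The difference $V'-\widetilde V'$ vanishes on $[\tau/2,3\tau/2]$ and is $O(\tau/t+t/\tau)$ at every other $t>0$. By the Cauchy–Schwarz inequality and the Chernoff bound, each summand has mean at most $Ce^{-c\tau}$. Pinsker's inequality then gives, in stationarity,
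$$\mathbb E_y\,\mathrm d_{\rm TV}(\pi_y,\widetilde\pi_y)\le C\sqrt{m\tau}\,e^{-c\tau}.$$

The ideal chain remains $M$-warm. So the two chains can be coupled to agree for $N$ steps, except with probability at most $CNM\sqrt{m\tau}\,e^{-c\tau}$. This is at most $\delta/2$ when $C_1$ is large. ∎

**Proof of Corollary 3.3.** The simplex has excess $1$, and $f=-\sum_j\alpha_j\log s_j$ is separable. We have $\nabla^2f\preceq\alpha_{\max}\nabla^2\phi$, and the Cauchy–Schwarz inequality gives $|\langle\nabla f(x),v\rangle|\le\|\alpha\|\,\|v\|_x$. Apply Theorem 3.2 with $\lambda=\alpha_{\max}$ and $\beta=\|\alpha\|$. ∎

## 5 Conclusion

For separable log-concave targets, the worst-case isoperimetric cost of the log-barrier is linear in the excess of constraints over dimension. This explains the fast mixing of MAMLA on boxes and simplices, and it determines the worst-case warm-start mixing time of MAMLA for uniform sampling up to a constant.

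Three questions remain open.

1. What is the best constant in $C_{\mathrm P}\le C(m-d)$ for the uniform distribution and $m$ one-sided inequalities? On the simplex with a repeated facet from Section 4.4.1, the test functions $x_1^{-a}$ with $a\uparrow\frac12$ show that $C\ge4$.
2. How much of the gain survives from a cold start?
3. Does an analogous bound hold for the log-determinant barrier on sections of the positive semidefinite cone? Our proof uses the product structure of the orthant and does not extend to that setting.
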